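# The Largest Safe Set and Optimal Evading Maneuvers for a Thrust-Limited Satellite in Kepler Gravity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the largest set of states from which a satellite with bounded thrust acceleration and unlimited propellant can stay outside a sphere centered on an inverse-square attractor. Either the thrust magnitude is bounded, or its vertical and horizontal parts are bounded separately. From a boundary state of this set that is above the sphere and not falling straight down, every safe trajectory grazes the sphere after at most one apoapsis. Until then, the horizontal thrust is prograde, and the vertical thrust changes sign at most once, from downward to upward. For separate bounds, a family of one-switch maneuvers recovers the whole set, and a single maneuver suffices for all descending states. For bounded magnitude, the set is determined by a one-parameter family of extremals, whose descending parts never cross and are globally optimal. This gives a least conservative barrier function for matched disturbances, smooth at descending states with nonzero angular momentum.

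## 1. Introduction

This paper asks which evading maneuver is best for a satellite that must not strike the body it orbits. Under input constraints, some states above the surface already make an impact unavoidable. The remaining states form the *viability kernel* [2], which we also call the *largest safe set*. Every Control Barrier Function (CBF) certifies a subset of it, so it is the standard against which conservatism is measured.

Breeden and Panagou [1] construct four robust CBFs (RCBFs) for this problem. Two are explicit braking formulas. The other two propagate an *evading maneuver*, which thrusts away from the body in one case and around it in the other. Their simulations show that the choice greatly affects how close the satellite may come. The maneuvers are chosen on physical grounds, and it is not asked how much they lose against the best one.

Several works enlarge certified sets without identifying the largest. Barriers built from a given maneuver appear in [3], [4] and are compared numerically with Hamilton–Jacobi solutions in [5]. Recently, [6] merged the sets of several such maneuvers and applied the result to station keeping. Constraints on the osculating periapsis [7] guarantee safety without thrust, and therefore exclude the states that only thrust can save.

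The closest work we know is that of Chen and Chitour [8]. They show that insertion into a safe orbit under an altitude constraint has a limiting thrust level, and they compute it in examples using the maximum principle and bisection. More generally, barrier theory [9], [10], [11] shows that kernel boundaries consist of extremals. These necessary conditions do not give the sign pattern of the thrust, nor say which extremals are optimal; for conjugate points on rocket extremals, see [12]. Order-preserving systems admit exact solutions by extreme inputs [13]. We use that idea on the descent, but it does not extend to the climb, where thrusting *toward* the body can be necessary.

The paper makes three contributions, with no restriction on the ratio of thrust to gravity:

1. the thrust pattern on the boundary of the largest safe set, for states above the sphere that are not falling straight down (Section 3);
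2. exact descriptions of that set for two thrust models, with a smooth optimal barrier at descending states with nonzero angular momentum (Section 4); and
3. an extension to matched disturbances, and a proof that a fixed 45° pitch with at most one vertical reversal needs at most $\sqrt2$ times the least possible thrust magnitude, whereas purely vertical or purely horizontal thrust admits no such factor (Section 5).

## 2. Preliminaries

### 2.1 Notation

Bold symbols are vectors in $\mathbb R^3$, and $\|\cdot\|$ is the Euclidean norm. Subscripts $r,v,L$ on a function denote partial derivatives. Smooth means $C^\infty$. Inputs are measurable, and statements about them hold almost everywhere. The letter $K$ denotes a positive constant that may change between uses.

### 2.2 Model and Problem

Consider
$$\ddot{\mathbf r}=-\mu\,\mathbf r/\|\mathbf r\|^3+\mathbf u,\qquad \mu>0. \tag{1}$$
Let $r=\|\mathbf r\|$, $v=\dot r$, $L=\|\mathbf r\times\dot{\mathbf r}\|$, and $x=(r,v,L)$. Then
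$$\dot r=v,\qquad \dot v=f(r,L)+u_1,\qquad \dot L=ru_2,\qquad f(r,L)\triangleq\frac{L^2}{r^3}-\frac{\mu}{r^2}, \tag{2}$$
where $u_1$ is the upward thrust and $u_2$ is the prograde horizontal thrust. For $a,b>0$, the input set $\mathcal U$ is one of
$$\mathcal U_\circ=\{u_1^2+u_2^2\le a^2\},\qquad \mathcal U_\square=[-a,a]\times[-b,b].$$
The first corresponds to $\|\mathbf u\|\le a$. The second corresponds to separate bounds on the vertical and horizontal parts of $\mathbf u$, as for thrusters held fixed in the orbital frame. Let $R\triangleq\sqrt{\mu/a}$ be the radius at which vertical thrust can just balance gravity.

Conversely, each solution of (2), with $L$ allowed either sign, lifts to a planar solution of (1). Replacing $L$ by $|L|$ maps solutions of (2) to solutions. We take interiors and boundaries in this signed state space, but state all results for states and trajectories with $L\ge0$.

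Given $\rho>0$, a trajectory is *safe* if $r(t)\ge\rho$ for all $t\ge0$. Let $\mathcal V_\rho$ be the set of states that admit a safe trajectory, and define the best achievable closest approach
$$P(x)\triangleq\sup_{u(\cdot)}\ \inf_{t\ge0}r(t),$$
where the infimum is zero for a collision with the center. The set $\mathcal U$ is compact and convex, and the acceleration in (1) is bounded on $r\ge\rho$. By the usual compactness of trajectories [2], $\mathcal V_\rho$ is therefore closed and equals $\{P\ge\rho\}$. Our problem is to find $\mathcal V_\rho$, or equivalently the barrier $H=\rho-P$. Let
$$\mathcal D\triangleq\{x\mid r>0,\ v<0,\ L>0\}.$$
On $\mathcal D$ we have $0<P<r$, since a coasting orbit with $L>0$ has positive periapsis radius.

### 2.3 Mathematical Background

Part (a) below is the standard semipermeability argument [9], [10].

**Lemma 1.**

(a) *If a trajectory has $r>\rho$ on $[0,t]$ and $x(t)\in\operatorname{int}\mathcal V_\rho$, then $x(0)\in\operatorname{int}\mathcal V_\rho$.*

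(b) *If $P(x)=\rho>0$, then $x\in\partial\mathcal V_\rho$.*

(c) *If $r(t)$ stays in a compact subset of $(0,\infty)$ for all $t\ge0$, then $L(t)$ is bounded.*

*Proof.* For (a), apply the same input from nearby initial states.

For (b), let $k>1$. The scaling $(t,r,v,L,u)\mapsto(k^{3/2}t,kr,k^{-1/2}v,k^{1/2}L,k^{-2}u)$ preserves (2) and admissibility, so it maps $\mathcal V_\rho$ into $\mathcal V_{k\rho}$. For $k$ near 1, an interior point of $\mathcal V_\rho$ is the image of a point of $\mathcal V_\rho$, and thus has $P>\rho$.

For (c), $\dot L$ is bounded, so a large value of $L$ would make $\ddot r$ large throughout a unit time interval. This is incompatible with bounded $r$. ∎

A *costate* along a trajectory is a nonzero solution $\psi=(p,\lambda,\nu)$ of
$$\dot p=-f_r\lambda-u_2\nu,\qquad\dot\lambda=-p,\qquad\dot\nu=-2L\lambda/r^3 \tag{3}$$
such that
$$\lambda u_1+r\nu u_2=A\triangleq\max_{u'\in\mathcal U}(\lambda u_1'+r\nu u_2'),\qquad pv+\lambda f+A=0. \tag{4}$$
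Thus $u_1$ has the sign of $\lambda$ when $\lambda\ne0$, and $u_2$ has the sign of $\nu$ when $\nu\neq0$. The pair $(\lambda,r\nu)$ is Lawden's primer vector [14].

**Lemma 2** (Maximum principle, [15, Ch. 8]). *Let $x(\cdot)$ be a trajectory on $[0,t_1]$. Suppose that no uniformly close trajectory from $x(0)$, with final time close to $t_1$, ends with the same $r$ and with strictly larger $v$ and $L$. Then $x(\cdot)$ has a costate with $\lambda(t_1)\ge0$ and $\nu(t_1)\ge0$.*

This is the free-time principle for maximizing $\min\{v-v(t_1),L-L(t_1)\}$ subject to $r=r(t_1)$ at the final time.

Where $v\ne0$, (4) prevents $\lambda$ and $\nu$ from vanishing together, so $A>0$. Equations (3)–(4) then give
$$v\dot\lambda=A>0\qquad\text{whenever }\lambda=0,\ v\ne0. \tag{5}$$

## 3. The Boundary of the Largest Safe Set

Everything in this section holds for both input sets. We first identify some safe states, then analyze the descent along a boundary trajectory, and finally the climb.

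### 3.1 Safe States

For $c>0$ and $k\in\mathbb R$, define
$$B_{c,k}(x)\triangleq\int_c^r\big(f(y,L)+k\big)\,dy-\frac{v^2}{2}.$$
This is the energy used in [1, Sec. 3.2], with the centrifugal term included. Along (2),
$$\dot B_{c,k}=v(k-u_1)+rLu_2\,(c^{-2}-r^{-2}). \tag{6}$$

**Lemma 3.** *Apply a constant input with $u_2\ge0$ from a state $(c,0,L)$ with $f(c,L)+u_1\ge0$. Then $r(t)\ge c$ for all $t\geq0$. If $u_2>0$, then $r(t)>c$ for all $t>0$, and $r$ is unbounded.*

*Proof.* Let $B=B_{c,u_1}$, which vanishes initially. Suppose $u_2=0$. Either the state is an equilibrium, or $B<0$ at all radii slightly below $c$. In the latter case, conservation of $B$ excludes those radii.

Suppose $u_2>0$. Then $\xi=r-c$ has zero initial data and solves $\ddot\xi=k(t)\xi+e(t)$, where $k$ is continuous and $e(t)=f(c,L(t))+u_1>0$ for $t>0$. Hence $r>c$ for small $t>0$. By (6), $B$ increases strictly while $r>c$, whereas a return to $r=c$ would require $B\le0$. Finally, $L\to\infty$, so $r$ is unbounded by Lemma 1(c). ∎

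**Lemma 4.** *A state with $r>\rho$ lies in $\operatorname{int}\mathcal V_\rho$ in each of the following cases:*

(a) *$v>0$ and $r>R$;*

(b) *$B_{c,a}(x)>0$ for some $c\in[\rho,r)$;*

(c) *$v=0$ and $f+a\ge0$.*

*Proof.* Conditions (a) and (b) are open, and the input $(a,0)$ is safe under either. If $f+a>0$, then (c) follows from (b) with $c$ near $r$.

It remains to treat a state $(c,0,L_0)$ with $c>\rho$ and $f(c,L_0)+a=0$. Apply the input $a(\cos\epsilon,\sin\epsilon)$, which is admissible for small $\epsilon>0$. The state is an equilibrium when $\epsilon=0$. By Lemma 1(a), it suffices to reach (a) or (b) at a fixed time $t_1$ for small $\epsilon$.

If $L_0>0$, then $r=c+\epsilon\xi+O(\epsilon^2)$, where $\ddot\xi=f_r\xi+2aL_0t/c^2$ with zero initial data. Choose $t_1$ such that $\xi>0$ on $(0,t_1]$. Then (6) gives
$$B_{c,a}(x(t_1))=\epsilon^2\,\frac{2aL_0}{c^2}\int_0^{t_1}\xi\,dt+O(\epsilon^3)>0,$$
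so (b) holds.

If $L_0=0$, then $c=R$ and $r=R+\epsilon^2\xi+O(\epsilon^3)$ in $C^1$ on bounded intervals. Here
$$\ddot\xi=\frac{2a}{R}\xi+\frac{a^2t^2}{R}-\frac a2,\qquad \xi=\frac R4\Big(\cosh\big(t\sqrt{2a/R}\big)-1\Big)-\frac{at^2}{2}.$$
Both $\xi$ and $\dot\xi$ are positive at a large $t_1$, so (a) holds. ∎

**Lemma 5.** *If $(r,v,L)\in\mathcal V_\rho$, $v\le v'<0$, and $L\le L'$, then $(r,v',L')\in\mathcal V_\rho$.*

*Proof.* Follow a safe trajectory from $(r,v,L)$ for as long as $\sigma=-v$ is positive. With the distance fallen, $z$, as the independent variable,
$$\frac{d}{dz}\Big(-\frac{\sigma^2}{2}\Big)=f+u_1,\qquad\frac{dL}{dz}=\frac{ru_2}{\sigma}\le\frac{r|u_2|}{\sigma}.$$
From the second state apply $(u_1(z),|u_2(z)|)$. The resulting system is cooperative in $(-\sigma^2/2,L)$, so the comparison principle gives $\sigma'(z)\le\sigma(z)$ while $\sigma'>0$. The second trajectory therefore either descends forever above $\rho$, or stops descending at a radius of at least $\rho$. At such a stop $f+a\ge0$, and Lemma 3 applies. ∎

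### 3.2 The Descent

Call a state *head-on* if $L=0$ and $v<0$.

**Lemma 6.** *Let $x(\cdot)$ be a safe trajectory from a state of $\partial\mathcal V_\rho$ that has $r>\rho$ and is not head-on. Then:*

(a) *It first reaches $r=\rho$ at a finite time $T$, in a state $(\rho,0,\ell)$ with $\ell>0$ and $f(\rho,\ell)+a>0$.*

(b) *For some $t_a\in[0,T)$, $v>0$ on $[0,t_a)$ and $v<0$ on $(t_a,T)$. If $v(0)\ge0$, then $f+a<0$ at $t_a$.*

(c) *It has a costate on $[0,T]$ with $\psi(T)=(1,0,0)$, $\lambda>0$ on $(t_a,T)$, and $\nu>0$ on $[t_a,T)$.*

*Proof.* Let $T\le\infty$ be the first time at which $r=\rho$. By Lemma 1(a), the trajectory lies in $\partial\mathcal V_\rho$ on $[0,T)$.

*Shape of the trajectory.* By Lemma 4(c), $f+a<0$ at any zero of $v$ in $[0,T)$. Thus $v$ decreases strictly through each zero and has at most one.

Suppose $v>0$ forever. Then $r\le R$ by Lemma 4(a), so $L$ and $\dot v$ are bounded. Since $v$ is integrable, $v\to0$. Also $\limsup(f+a)\ge0$, since otherwise $v$ would become negative. The closed set $\partial\mathcal V_\rho$ then contains a limit point satisfying Lemma 4(c), a contradiction. This proves (b).

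*Existence of the costate.* The set
$$\{(r(t),v',L')\mid t_a<t<T,\ v(t)<v'<0,\ L'>L(t)\}$$
is open, and lies in $\mathcal V_\rho$ by Lemma 5. By Lemma 1(a), it cannot be reached from $x(0)$ within $r>\rho$. Hence Lemma 2 applies at every $t_1\in(t_a,T)$.

By (5), $\lambda$ can vanish during the descent only by crossing zero downward, so $\lambda>0$ on $(t_a,t_1)$. By (3), $\nu\ge0$ there. Normalize $\|\psi(0)\|=1$ and let $t_1\uparrow T$ along a subsequence. The limit is a costate on $[0,T)$ with $\lambda,\nu\ge0$ on $(t_a,T)$. Using (5) again gives $\lambda>0$ there.

The function $L$ is not identically zero on $(t_a,T)$. If it were, then $v(0)\ge0$ by hypothesis, and (b) would give $r(t_a)<R$. The satellite would then accelerate downward through $r=\rho$.

Wherever $L>0$ on the descent, $\dot\nu<0$, so $\nu>0$ and $u_2>0$. Thus $L$ keeps increasing once it is positive. Since $\nu$ is nonincreasing, it follows that $\nu>0$ and $L$ increases strictly on all of $[t_a,T)$.

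*Finiteness of $T$.* Suppose $T=\infty$. Then $L$ is bounded, so $u_2$ is integrable. This is impossible for $\mathcal U_\square$, where $u_2=b$. For $\mathcal U_\circ$ we have $u_2\ge K\nu/\|\psi\|$, so $\nu(t_k)/\|\psi(t_k)\|\to0$ along some sequence $t_k\to\infty$.

The coefficients of (3) are bounded. Hence a subsequence of $\psi(t_k+\cdot)/\|\psi(t_k)\|$ converges uniformly on $[0,1]$ to a nonzero limit. The $\nu$ component of the limit vanishes, because $\nu$ is nonnegative and nonincreasing. Its $\lambda$ component then vanishes by (3), because $\lambda\geq0$ and $L/r^3$ is bounded away from zero. Its $p$ component vanishes by $\dot\lambda=-p$. This is a contradiction.

*Terminal values.* Safety gives $v(T)=0$, and $\ell=L(T)>0$. If $f(\rho,\ell)+a\le0$, then $\dot v\le f(r,\ell)+a\le K(r-\rho)$ on the descent. Multiplying by $v$ and integrating to $T$ gives $v^2\le K(r-\rho)^2$, which prevents arrival in finite time. This proves (a).

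Finally, $A\ge a\lambda$ and (4) give $\lambda(f+a)\le0$ at $T$. Hence $\lambda(T)=0$, and then $A(T)=0$ and $\nu(T)=0$. The number $p(T)=-\dot\lambda(T)$ is nonnegative and nonzero, so it can be normalized to 1. ∎

### 3.3 The Climb

During the climb $\lambda$ may be negative, so (3) no longer keeps $\nu$ positive. Crude estimates cannot do so either. For an unpowered elliptic orbit, $\nu$ is proportional to $\rho^{-2}-r^{-2}$, which has a double zero at the preceding periapsis. We therefore use a quantity that is conserved exactly in unpowered flight. Its form was suggested by the Lorentzian geometry of the space of Kepler orbits [16]. Define
$$\Pi\triangleq\lambda v+\nu L,\qquad Q\triangleq r^2p\nu+L\Big(\frac{\Pi^2}{4\mu}-\frac{\lambda^2}{r}\Big),$$
$$\Gamma_1\triangleq2r\nu-\frac{L\Pi}{\mu},\qquad\Gamma_2\triangleq\lambda^2+r^2\nu^2-\frac{r\Pi^2}{4\mu}.$$

**Lemma 7.** *Along (2)–(4),*
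$$\dot Q=-A\Gamma_1-u_2\Gamma_2, \tag{7}$$
$$\frac\lambda r\,(L\Pi-\mu r\nu)=v\Big(\frac{L\Pi^2}{4\mu}-Q\Big)-r^2\nu A. \tag{8}$$

*Proof.* Substitute $pv=-\lambda f-A$ throughout. This gives $\dot\Pi=2A-2\mu\lambda/r^2$. Using also $2rf+r^2f_r=-L^2/r^2$,
$$\begin{aligned}
\tfrac{d}{dt}(r^2p\nu)&=-2r\nu A+L^2\lambda\nu/r^2-r^2\nu^2u_2-2Lp\lambda/r,\\
\tfrac{d}{dt}\big(L\Pi^2/(4\mu)\big)&=ru_2\Pi^2/(4\mu)+L\Pi A/\mu-L\Pi\lambda/r^2,\\
\tfrac{d}{dt}(-L\lambda^2/r)&=-u_2\lambda^2+2Lp\lambda/r+Lv\lambda^2/r^2.
\end{aligned}$$
The terms without $A$ or $u_2$ cancel, leaving (7). The same substitution in $vQ$ gives (8). ∎

**Theorem 8.** *Let $x(\cdot)$ be a safe trajectory from a state of $\partial\mathcal V_\rho$ that has $r>\rho$ and is not head-on. Let $T$, $t_a$, and $\psi$ be as in Lemma 6. Then $\nu>0$ on $[0,T)$, and there is a time $t_s$ such that*
$$u_2>0\ \text{ on }(0,T),\qquad u_1<0\ \text{ on }(0,t_s),\qquad u_1>0\ \text{ on }(t_s,T).$$
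*If $v(0)\le0$, then $t_s=0$. Otherwise $0\le t_s<t_a$.*

*Proof.* Lemma 6 covers $v(0)\le0$, so let $v(0)>0$. Let $t_0\in[0,t_a)$ be the least time such that $\nu>0$ on $(t_0,T)$. On this interval $u_2$, $L$, and $A$ are positive. At $t_a$, (4) gives $\lambda f=-A<0$, so $\lambda(t_a)>0$.

By (7), $Q$ decreases strictly near any time in $(t_0,T)$ at which $\Gamma_1,\Gamma_2>0$. Write $V^2=v^2+L^2/r^2$. By the Cauchy–Schwarz inequality,
$$V^2<4\mu/r\quad\Longrightarrow\quad\Gamma_2>0. \tag{9}$$

*Step 1: the climb is below escape speed.* The energy $E=V^2/2-\mu/r$ satisfies $\dot E=vu_1+Lu_2/r\ge-av$ on $(t_0,t_a)$. At $t_a$ we have $E\le rf$. Hence, on $[t_0,t_a]$,
$$E\le E(t_a)+ar(t_a)\le\big[r(f+a)\big]_{t=t_a}<0,\qquad\text{so}\qquad V^2<2\mu/r. \tag{10}$$

*Step 2: $Q(t_a)>0$.* Consider a time in $[t_a,T)$ at which $Q\le0$. The right side of (8) is negative and $\lambda>0$. Thus $L\Pi<\mu r\nu$ and $\Gamma_1>0$.

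If $p\ge0$, then $Q\le0$ gives $r\Pi^2/(4\mu)\le\lambda^2$, so $\Gamma_2>0$. If $p<0$, then (4) gives $f<0$, that is, $L^2/r^2<\mu/r$. Also $v^2/2-\mu/r$ is negative at $t_a$, and its derivative $v(L^2/r^3+u_1)$ is nonpositive on the descent. Hence $V^2<3\mu/r$, and $\Gamma_2>0$ by (9).

Thus, if $Q(t_a)\le0$, then $Q$ decreases strictly up to time $T$. This contradicts $Q(T)=0$.

*Step 3: $Q>0$ on $(t_0,t_a)$.* Here $\Gamma_2>0$ by (9)–(10). If $\lambda\le0$, then $L\Pi\le L^2\nu<2\mu r\nu$ by (10), so $\Gamma_1>0$.

Now let $\lambda>0$ and $Q=0$, and suppose that $\Gamma_1\le0$. Then $\Pi>0$ and $\nu\le L\Pi/(2\mu r)$. The left side of (8) is at least $\lambda L\Pi/(2r)$, and the right side is less than $vL\Pi^2/(4\mu)$. Hence $\lambda<rv\Pi/(2\mu)$, and
$$\Pi=\lambda v+\nu L<\frac{rV^2}{2\mu}\,\Pi,$$
contrary to (10).

So $Q$ decreases strictly through each of its zeros in $(t_0,t_a)$. Since $Q(t_a)>0$, it has no such zeros.

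*Step 4: conclusion.* Suppose $\nu(t_0)=0$. Then $\lambda(t_0)\ne0$ because $v(t_0)>0$, and (3) forces $\lambda(t_0)<0$. By (10),
$$Q(t_0)=L\lambda^2\Big(\frac{v^2}{4\mu}-\frac1r\Big)\le0.$$
Just after $t_0$ we have $\lambda<0$, so $\Gamma_1,\Gamma_2>0$ and $Q$ becomes negative. This contradicts Step 3. Hence $\nu(t_0)>0$, and so $t_0=0$.

Finally, (5) shows that $\lambda$ can vanish during the climb only by crossing zero upward. Together with $\lambda(t_a)>0$, this gives $t_s$. ∎

Thus, a satellite on the edge of safety never gains by shedding angular momentum, by postponing its closest approach to a later revolution, or by reversing its vertical thrust twice. The first of these facts also gives a global ordering.

**Corollary 9.** *For fixed $r$ and $v$, the function $P(r,v,L)$ is nondecreasing in $L\ge0$.*

*Proof.* Lemma 5 covers $v<0$. Let $v\ge0$ and $0<\rho<P(r,v,L)$. Suppose that increasing $L$ leaves $\mathcal V_\rho$, and let $L^*$ be the infimum of the larger values that lie outside. Theorem 8 applies at $(r,v,L^*)$.

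Apply the same input on $[0,T]$ from $(r,v,L^*+\epsilon)$. The pairing of $\psi$ with the first variation of the state is constant, so
$$r(T)=\rho+\nu(0)\epsilon+o(\epsilon),\qquad v(T)=O(\epsilon).$$
The first variation of $r$ is positive near $T$. Hence, for small $\epsilon>0$, we have $r>\rho$ on $[0,T]$ and, by Lemma 6(a), $B_{\rho,a}(x(T))>0$. Lemma 4(b) now contradicts the definition of $L^*$. ∎

## 4. Optimal Evading Maneuvers

### 4.1 Separate Vertical and Horizontal Bounds

Let $r^s(t)$ be the radius, starting from $x$, under the maneuver
$$u^s(t)=\begin{cases}(-a,b)&t<s,\\(a,b)&t\ge s.\end{cases} \tag{11}$$
Let $\bar s(x)\ge0$ be the first time at which $v\le0$ or $r\ge R$ under the constant input $(-a,b)$. It is finite by Lemma 1(c).

**Theorem 10.** *Let $\mathcal U=\mathcal U_\square$. For every state,*
$$P(x)=\max_{0\le s\le\bar s(x)}\ \inf_{t\ge0}r^s(t). \tag{12}$$
*In particular, the constant input $(a,b)$ is optimal whenever $v\le0$. On $\mathcal D$, $P$ is smooth and equals the radius at the first zero of $v$ under this input.*

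*Proof.* There is nothing to prove if $P(x)=0$. First let $v\le0$ and $\rho=P(x)>0$.

- If $r=\rho$, then $v=0$ and $f+a\ge0$, so $u^0$ is safe by Lemma 3.
- If $r>\rho$ and $x$ is not head-on, then Lemma 1(b), Theorem 8, and (4) show that every safe input equals $(a,b)$ until $T$. By Lemma 3, this input remains safe afterward.
- If $x$ is head-on, then Lemma 5 and the previous case show that $u^0$ is safe from $(r,v,L)$ for every $L>0$. Letting $L\downarrow0$ shows that it is safe from $x$.

On $\mathcal D$, the first zero of $v$ is simple by Lemma 6(a), so smoothness follows from the implicit function theorem.

Now let $v>0$ and $0<\rho<P(x)$, and apply $(-a,b)$. If the state meets $\partial\mathcal V_\rho$ before time $\bar s$, continue as in Theorem 8 and then Lemma 3. This gives a safe maneuver $u^s$. Its switch precedes the apoapsis, which lies below $R$ by Lemma 6(b), so $s\le\bar s$.

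Otherwise $x(\bar s)\in\mathcal V_\rho$. The input $(a,b)$ is safe from that state, either by the first part of the proof or because $r\ge R$ and $v>0$.

The sets $\{s\in[0,\bar s]\mid\inf_t r^s(t)\ge\rho\}$ are therefore nonempty, compact, and nested. Letting $\rho\uparrow P(x)$ proves (12). ∎

That is, for thrusters aligned with the orbital frame, the two ideas tested separately in [1], thrusting away from the body and thrusting around it, are exactly optimal on the descent when used together. Evaluating the best barrier there takes one integration of three scalar equations. On the climb it takes a search over one bounded parameter.

### 4.2 Bounded Thrust Magnitude

Now let $\mathcal U=\mathcal U_\circ$. Write $(\lambda,r\nu)=N(\cos\phi,\sin\phi)$ with $N\geq0$. Where $N>0$, (4) gives $u=a(\cos\phi,\sin\phi)$. Lemma 6 leads us to integrate (2)–(3), with this input, backward from
$$x=(\rho,0,\ell),\qquad\psi=(1,0,0),\qquad\text{where }\ell>0,\quad\gamma\triangleq f(\rho,\ell)+a>0. \tag{13}$$
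Let $\beta$ be the time to go. Since $N=0$ at $\beta=0$, well-posedness needs an argument.

**Lemma 11.** *This backward problem has a unique local solution, and it satisfies (4). The functions $x$, $\psi$, and $\phi$ are smooth in $(\beta,\rho,\ell)$ up to $\beta=0$, where $\phi=0$. At fixed $\beta$,*
$$\psi\cdot\partial_\ell x=0,\qquad\psi\cdot\partial_\rho x=1. \tag{14}$$

*Proof.* Put $\beta=\eta\theta$ with $\theta\in[0,1]$. Given $\phi\in C[0,1]$, solve (2)–(3) with the corresponding input. Then $\lambda/\beta$ and $\nu/\beta$ are the averages of $p$ and $2L\lambda/r^3$ over $[0,\theta]$. They are smooth $C[0,1]$-valued functions of $(\phi,\eta,\rho,\ell)$, and equal 1 and 0 when $\eta=0$.

For small $\eta$, the implicit function theorem therefore solves $\phi=\arctan(r\nu/\lambda)$ uniquely and smoothly near $\phi=0$. Every solution of the backward problem has $\phi\to0$ as $\beta\to0$, so it is this one. Evaluation at $\theta=1$ gives smoothness in $\beta$.

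For $\beta>0$, the system is smooth and Hamiltonian while $r,N>0$. Its Hamiltonian $pv+\lambda f+aN$ is constant and tends to zero with $\beta$, which gives (4). Finally, a parameter variation $\delta$ satisfies $\frac d{dt}(\psi\cdot\delta x)=\lambda\,\delta u_1+r\nu\,\delta u_2=0$, because $\|u\|$ is constant. This gives (14). ∎

Continue each solution backward for as long as $r>\rho$, $L>0$, and $\nu>0$. Let $\Sigma_\rho$ be the union over $\ell$ of the resulting curves, with $\beta>0$. Lemma 3 and Theorem 8 give
$$\partial\mathcal V_\rho\cap\{r>\rho,\ L>0\}\ \subseteq\ \Sigma_\rho\ \subseteq\ \mathcal V_\rho. \tag{15}$$

The *descending arc* of $(\rho,\ell)$ is the solution continued backward for as long as $x\in\mathcal D$. By (3) and (5), $\lambda$ and $\nu$ are positive on it, and $\nu$ increases with $\beta$. We parametrize it by $r$ and put $\sigma=-v$. The next lemma excludes conjugate points on these arcs.

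**Lemma 12.** *On the descending arcs, $\partial_\ell L>0$ and $\partial_\ell\sigma>0$ at fixed $\rho$ and $r$.*

*Proof.* Write $S=\sin\phi$, $C=\cos\phi$, $\tau=L/r$, and $\kappa=S/L$. We show that $L$ increases and $\kappa$ decreases with $\ell$.

*Step 1: the variational system.* From (4), $p=N(fC+a)/\sigma$. Then (3) gives
$$\dot\phi=-\frac{\sigma SC}{r}-\frac{2LC^2}{r^2}+\frac{S(fC+a)}{\sigma}.$$
Consequently,
$$\frac{dL}{dr}=-\frac{ra\kappa L}{\sigma},\qquad
\frac{d\ln\kappa}{dr}=G\triangleq\frac{C^2}{r}+\frac{2C^3}{r^2\kappa\sigma}-\frac{C(fC+a)}{\sigma^2}+\frac{ra\kappa}{\sigma}.$$
We regard $G$ as a function of $(r,\sigma,L,\kappa)$ through $C=\sqrt{1-\kappa^2L^2}$.

Since $\psi\cdot\dot x=0$, the first identity in (14) also holds at fixed $r$, where it reads
$$\partial_\ell\sigma=\frac{S}{rC}\,\partial_\ell L. \tag{16}$$
Let $D=L\partial_L+(\tau S/C)\partial_\sigma$, acting at fixed $r$ and $\kappa$. Then $y_1=\partial_\ell L$ and $y_2=-\partial_\ell\ln\kappa$ satisfy
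$$\frac{dy_1}{dr}=m_1y_1+\frac{raS}{\sigma}\,y_2,\qquad\frac{dy_2}{dr}=-\frac{DG}{L}\,y_1+m_2y_2, \tag{17}$$
where $m_1,m_2$ are continuous along the arc.

*Step 2: $DG<0$.* Using $DC=-S^2/C$, $Df=2\tau^2/r$, and $r\kappa=S/\tau$, we obtain
$$\frac{r\sigma^2}{2}DG=-\sigma^2S^2-3\sigma\tau SC-2\tau^2C^2+rfS^2+\frac{LS(fC+a)}{\sigma}.$$
Introduce the angular momentum of the primer vector,
$$J\triangleq v\lambda\nu+rp\nu+L(\nu^2-\lambda^2/r^2).$$
It satisfies $LJ/N^2=-\sigma\tau SC+LS(fC+a)/\sigma+\tau^2(S^2-C^2)$. Since $rf=\tau^2-\mu/r$,
$$\frac{r\sigma^2}{2}DG=-(\sigma S+\tau C)^2-\frac{\mu S^2}{r}+\frac{LJ}{N^2}. \tag{18}$$
Differentiating $J$ with (2)–(3) gives
$$\dot J=-\frac{3\mu\lambda\nu}{r^2}+\frac\lambda r(r\nu u_1-\lambda u_2)=\frac{3\mu r}{4L}\,\frac{d}{dt}\nu^2,$$
where the second equality uses that $u$ is parallel to $(\lambda,r\nu)$.

Both $r/L$ and $\nu^2$ decrease in forward time, and $J=\nu=0$ at the end of the arc. Integration therefore gives $J\le3\mu r\nu^2/(4L)$, that is, $LJ/N^2\le3\mu S^2/(4r)$. By (18), $DG<0$.

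*Step 3: signs near the endpoint.* As $\beta\to0$,
$$r-\rho=\frac{\gamma\beta^2}{2}+O(\beta^3),\qquad\lambda=\beta+O(\beta^2),\qquad\nu=\frac{\ell\beta^2}{\rho^3}+O(\beta^3).$$
Thus $\zeta=\sqrt{r-\rho}$ is a smooth coordinate, and
$$L=\ell+O(\zeta),\qquad\kappa=\zeta\big(\rho^{-2}\sqrt{2/\gamma}+O(\zeta)\big),$$
with remainders smooth in $(\zeta,\ell)$. It follows that $y_1\to1$ and $y_2\to\ell/(\rho^3\gamma)>0$.

The off-diagonal coefficients of (17) are positive, so $y_1$ and $y_2$ stay positive as $r$ increases. Equation (16) completes the proof. ∎

**Theorem 13.** *Let $\mathcal U=\mathcal U_\circ$.*

(a) *A state with $r>\rho$ and $L>0$ lies in $\mathcal V_\rho$ if and only if its unpowered trajectory either is safe or meets $\Sigma_\rho$ before reaching $r=\rho$. The remaining states are determined by $P(r,v,0)=\lim_{L\downarrow0}P(r,v,L)$ and $\mathcal V_\rho=\bigcap_{0<\rho'<\rho}\mathcal V_{\rho'}$.*

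(b) *Each $x\in\mathcal D$ lies on the descending arc of exactly one pair $(\rho,\ell)$, and $P(x)=\rho$. The function $P$ is smooth on $\mathcal D$, with $\nabla P=\psi$. Until the closest approach, the optimal input from $x$ is unique and is given by the smooth feedback*
$$u^*=a\,\frac{(P_v,\ rP_L)}{\sqrt{P_v^2+r^2P_L^2}}.$$

*Proof.* (a) Sufficiency follows from (15). For necessity, an unsafe Kepler trajectory first reaches $r=\rho$ with $v<0$, and that state is outside the closed set $\mathcal V_\rho$. If the trajectory starts in $\mathcal V_\rho$, it therefore meets $\partial\mathcal V_\rho$ earlier, and (15) applies. The limit follows from Corollary 9 and closedness of the sets $\{P\ge\rho\}$. The last identity follows from $\mathcal V_\rho=\{P\ge\rho\}$.

(b) Fix $r>\rho$, and let $I$ be the open set of $\ell$ whose descending arc reaches radius $r$. Suppose $[\ell_1,\ell_2)\subset I$ with $\ell_2<\infty$. By Lemma 12, at each radius up to $r$ that the arc of $\ell_2$ attains, its $\sigma$ and $L$ are at least those of the arc of $\ell_1$.

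If the arc of $\ell_2$ ended at a radius $r^*\le r$, it would thus get there in finite time, with bounded state and costate and with $\sigma,L,\nu>0$. It could then be continued. Hence $\ell_2\in I$, so $I$ is empty or a half-line. By Lemma 12, $\ell\mapsto L(r,\ell)$ is injective on $I$.

Let $x=(r,-\sigma,L)$ lie on a descending arc ending at radius $\rho$. Let $\sigma^*\ge\sigma$ be the largest number with $(r,-\sigma^*,L)\in\mathcal V_\rho$. It is finite: a safe solution of (1) with initial descent speed $\sigma'$ has bounded acceleration, so $\rho\le\|\mathbf r(t)\|\le Lt/r+Kt^2$ at $t=r/\sigma'$.

The state $(r,-\sigma^*,L)$ lies in $\partial\mathcal V_\rho$. By Lemmas 6 and 11, it lies on a descending arc ending at radius $\rho$. Injectivity gives $\sigma^*=\sigma$, so $x\in\partial\mathcal V_\rho$. By Lemma 6, every safe trajectory from $x$ follows a descending arc to radius $\rho$. Hence $P(x)=\rho$, and $(\rho,\ell)$ and the optimal input are unique.

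Conversely, every $x\in\mathcal D$ lies on some descending arc, by Lemmas 1(b) and 6. Thus $(\beta,\rho,\ell)\mapsto x$ is a smooth bijection onto $\mathcal D$. Its $\beta$ and $\ell$ derivatives are independent by Lemma 12 and are annihilated by $\psi$, whereas $\psi\cdot\partial_\rho x=1$. It is therefore a diffeomorphism, and $\nabla P=\psi$. The feedback formula follows from (4). ∎

Thus, for a descending satellite with $L>0$, the shooting problem over descending arcs has exactly one solution, and that solution is globally optimal. We do not prove that the climbing parts of the curves in $\Sigma_\rho$ never cross. Part (a) does not require this.

## 5. Consequences for Barrier Design

### 5.1 Matched Disturbances

Replace $\mathbf u$ in (1) by $\mathbf u+\mathbf w$, where $\|\mathbf u\|\le u_{\max}$ and the measurable disturbance satisfies $\|\mathbf w\|\le w_{\max}<u_{\max}$. As in [1], a *control law* is locally Lipschitz in the state and piecewise continuous in time. Reserving thrust to cancel the disturbance, as is done there, loses nothing for this model.

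**Corollary 14.** *Let $H=\rho-P$, with $P$ computed for $\mathcal U_\circ$ and $a=u_{\max}-w_{\max}$.*

(a) *On $\mathcal D$, $H$ is smooth and $\min_{\mathbf u}\max_{\mathbf w}\dot H=0$. Hence the RCBF inequality $\max_{\mathbf w}\dot H\le\alpha(-H)$ of [1] is feasible on $\mathcal D\cap\{H\le0\}$ for every class-$\mathcal K$ function $\alpha$.*

(b) *If $H>0$ initially, then no control law is safe against all disturbances.*

(c) *If $H<0$ and $L>0$ initially, then some control law, depending on the initial state, is safe against all disturbances.*

*Proof.* (a) By Theorem 13, $\dot P=pv+\lambda f+\mathbf n\cdot(\mathbf u+\mathbf w)$ for a vector $\mathbf n$ of norm $N$. Its max–min value is $pv+\lambda f+aN=0$.

(b) The disturbance $\mathbf w=-(w_{\max}/u_{\max})\mathbf u$ leaves a net input of norm at most $a$.

(c) Choose $\rho<\rho'<P(x(0))$. In the undisturbed system, apply $(0,a)$ until the state meets $\partial\mathcal V_{\rho'}$. If it never does, then $r$ is unbounded by Lemma 1(c). Otherwise, either at that instant or by following Lemma 6, we reach a state $(\rho',0,\ell)$ with $f+a>0$. From there, the input $a(\cos\epsilon,\sin\epsilon)$ with small $\epsilon>0$ makes $r$ unbounded, by Lemma 3.

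In both cases we obtain a solution $\mathbf r_0$ of (1), with piecewise continuous input $\mathbf u_0$, that stays in $r\ge\rho'$ and has $r>R$ and $v>0$ at some time $t_1$. On $[0,t_1]$ use
$$\mathbf u=\mathbf u_0-w_{\max}\frac{\mathbf e}{\max\{\|\mathbf e\|,\delta\}},\qquad\mathbf e=\dot{\mathbf r}-\dot{\mathbf r}_0,\qquad \delta>0.$$
While $r\ge\rho$ and $\|\mathbf e\|\ge\delta$, we have $\frac d{dt}\|\mathbf e\|\le K\|\mathbf r-\mathbf r_0\|$. By Grönwall's inequality, the state error is $O(\delta)$ uniformly in $\mathbf w$. For small $\delta$, the trajectory therefore stays above $\rho$ and ends with $r>R$ and $v>0$. After that, $\mathbf u=u_{\max}\mathbf r/r$ keeps $v>0$. ∎

By (b), no barrier enforced by such a control law can certify a state outside $\{H\le0\}$ for this model. Smoothness of $H$ is claimed only on $\mathcal D$.

### 5.2 Comparison of Maneuvers

**Corollary 15.** *If some input with $\|\mathbf u\|\le a$ keeps (1) safe from a given state, then so does a maneuver (11) with $b=a$. This maneuver has magnitude $\sqrt2\,a$, and one may take $s=0$ if $v\le0$. No finite factor in place of $\sqrt2$ works, uniformly over states and parameters, for purely vertical thrust or for purely horizontal thrust.*

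*Proof.* The first claims follow from Theorem 10, since $\mathcal U_\circ\subset\mathcal U_\square$ when $b=a$.

From rest at radius $r_0$, any $a>0$ can create angular momentum, so $P>0$. Take $\rho=P$ and let $a$ be small. Purely vertical thrust bounded by any constant less than $\mu/r_0^2$ lets the satellite fall to the center.

From rest at $r=\rho$, vertical thrust $\mu/\rho^2$ is safe. Any bounded horizontal thrust gives $\dot v<0$ initially, and so is unsafe. ∎

The inertially fixed cube $\|\mathbf u\|_\infty\le u_{\max}$ used in [1] lies between the balls of radii $u_{\max}$ and $\sqrt3\,u_{\max}$. The same maneuvers are therefore within a factor $\sqrt6$ of the least sufficient $u_{\max}$ for that input set. Next we show that the downward phase cannot be omitted from the exact results.

**Corollary 16.** *Fix a state with $v>0$ and $L>0$ on an elliptic orbit. For either input set and all sufficiently small thrust bounds, every input attaining $P$ begins with $u_1<0$.*

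*Proof.* Let $T_0$ be the time of the next periapsis of the unpowered orbit, and let $f_0>0$ be the value of $f$ there. As the bounds tend to zero, all trajectories and their derivatives converge uniformly on $[0,T_0+1]$ to those of this orbit. Hence $0<P<r$, and Theorem 8 applies with $\rho=P$.

The zeros of $v$ on the unpowered orbit are simple, so $T\to T_0$. The costates therefore converge to the unpowered solution of (3), for which $p=f/f_0$ and $\lambda=-v/f_0$. Thus $\lambda(0)<0$ for small bounds. ∎

**Remark 17.** The predictive barrier of [1] assumes that the closest approach is attained at no more than one positive time. For the tangential maneuver, this was checked there by sampling. Lemma 3 proves it for every input that is constant in the orbital frame and has $u_2>0$, because $r$ never returns to the value of a local minimum attained at a positive time. This covers exactly horizontal thrust, though not the version in [1] that is saturated on an inertial cube.

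## 6. Conclusions

We have characterized the largest safe set of a thrust-limited satellite outside a sphere in Kepler gravity, for two input sets. With separate vertical and horizontal bounds, it is generated by maneuvers with at most one switch. With a bound on magnitude, it is determined by one family of extremals, whose descending parts form a smooth and globally optimal field. A fixed 45° pitch with at most one reversal is within a factor $\sqrt2$ of the least possible thrust magnitude.

The model has no propellant limit and no unmatched disturbance, and the inertially fixed cube is treated only up to a constant factor. It also remains open whether, for bounded magnitude, the optimal maneuver is unique and the optimal barrier is smooth at climbing states with $L>0$ and $P<r$.
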